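\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{pro}{Proposition}[section]
\newtheorem{thm}[pro]{Theorem}
\newtheorem{lem}[pro]{Lemma}
\newtheorem{cor}[pro]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[pro]{Definition}
\newtheorem{rem}[pro]{Remark}
\newtheorem{exa}[pro]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\val}{\operatorname{\mathbf{val}}}
\newcommand{\vex}{\operatorname{vex}}
\newcommand{\cav}{\operatorname{cav}}

\title{Security levels in frequency-dependent games with separable payoffs:
a dual approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
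We ask what a player can secure in a frequency-dependent game whose length he
does not know. Action sets are finite, actions are observed, and the stage
payoff is the current entry of a matrix $A$ plus the past average of the
entries of a matrix $H$. In the zero-sum case, the most that the maximizer can
guarantee in all long games with one strategy is the minimum of
$\E\val(A+SH)$ over the nonnegative random variables $S$ of mean one that are
new better than used in expectation. We also compute the interval of all limit
values under non-increasing evaluations. The game whose payoff is the lower
limit of the expected averages has the above minimum as lower value and the
left end of this interval as upper value. The two differ in explicit
$2\times2$ examples. Finally, for any finite number of players with payoffs of
this form, we characterize the uniform equilibrium payoffs.
\end{abstract}

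\section*{Introduction}

In a frequency-dependent game, each action has an immediate effect and also
enters a statistic of the past on which all later payoffs depend. The model
goes back to \citet{BW}, and \citet{JBW} obtained folk theorems for its
infinite-horizon version. \citet{CC} showed that a uniform value may fail to
exist even with one player: he preserves the environment at first and litters
at the end, and the right time to switch depends on the horizon. \citet{AP}
studied zero-sum games with \emph{separable} payoffs, described by a matrix $A$
of immediate effects and a matrix $H$ of lasting effects. They proved that the
$n$-stage values converge. They also asserted that the discounted values have
the same limit, but this was withdrawn in \citet{APc}, where a one-player
counterexample is given. According to that note, \citet{P} establishes both
limits, with integral representations, for all separable games.

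The limit of the $n$-stage values is thus a reward for a player who is told the
horizon. We ask what remains when he is not told, and we compute it for every
pair $(A,H)$. Put $\phi(s)=\val(A+sH)$. Let $\cN$ be the set of laws of the
nonnegative random variables $S$ such that
\[
\E S=1\qquad\text{and}\qquad \E[\,S-k\mid S>k\,]\le 1
\quad\text{whenever }k\ge0\text{ and }\mathbb P(S>k)>0 .
\]
In reliability theory these are the mean-one laws that are \emph{new better
than used in expectation} (NBUE), see \citet{BP}. Our results are the
following.

\begin{itemize}
\item The largest amount that Player 1 can guarantee uniformly in the horizon
is $\min_{\mu\in\cN}\int\phi\,d\mu$. For Player 2 the minimum is replaced by a
maximum. Both amounts are guaranteed up to $O(n^{-1/2})$ by a single strategy
(Theorem \ref{thm:sec}). The exponential law, which belongs to $\cN$, gives the
limit of the $n$-stage values.

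\item The limit values under non-increasing evaluations with vanishing weights
fill exactly the interval $[\vex U(0),\cav U(0)]$, where $U$ is an explicit
transform of $\phi$ (Theorem \ref{thm:eval}). The average and the discounted
limits are two points of this interval.

\item The infinite game whose payoff is the lower limit of the expected
averages has lower value $\min_{\cN}\int\phi\,d\mu$ and upper value
$\vex U(0)$ (Theorem \ref{thm:liminf}). Although monitoring is perfect and
transitions are deterministic, these numbers can differ with two actions per
player (Proposition \ref{pro:ex}).

\item With any finite number of players and separable payoffs, the uniform
equilibrium payoffs are described by one linear inequality for each player and
each law whose mean residual life is at most one at all ages (Theorem
\ref{thm:folk}). Lying strictly above the uniform punishment levels is not
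enough.
\end{itemize}

One consequence is that a uniform value exists if and only if $\phi$ is affine
on $\R_+$. We know the working paper \citet{P} only from its description in
\citet{APc} and from its title, which mentions uniform optimality. We therefore
claim no priority for the formulas of Section \ref{sec:eval}, nor for the
qualitative criteria of Corollary \ref{cor:unif}. To our knowledge, the four
results listed above are new.

Our strategies adapt the projection argument of \citet{B} to a linear system
that is not an average of stage payoffs. The link between that argument and
invariant sets of differential games is studied by \citet{AQS}. The new
ingredient is a description of the relevant convex sets by the concave
solutions of $\psi-\psi'\le\phi$. The NBUE laws form the dual of this
constraint. General evaluations were considered for other classes of games by
\citet{CLS} and \citet{Z}. As the latter recalls, in finite stochastic games
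all non-increasing evaluations lead to the uniform value of \citet{MN}, so that
the quantities separated here all coincide there.

\medskip
\noindent\textbf{Structure of the paper.} Section \ref{sec:model} contains the
model and the value under a given evaluation. Section \ref{sec:dual} develops
the dual approach, and Section \ref{sec:sec} derives the security levels from
it. Section \ref{sec:liminf} treats limit values and the limiting-average game.
Section \ref{sec:folk} is devoted to equilibria, and Section \ref{sec:concl}
to open questions.

\section{The model and preliminary results}\label{sec:model}

\subsection{Definitions}

Let $I,J$ be finite sets, $A,H\in\R^{I\times J}$ and
$z_0\in\mathbb N^{I\times J}$. At each stage $t\ge1$ the players know the past
actions and simultaneously choose $i_t\in I$ and $j_t\in J$. The state becomes
$z_t=z_{t-1}+e_{i_tj_t}$, where $(e_{ij})$ is the canonical basis, and Player 2
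pays Player 1
\[
g_t=A_{i_tj_t}+h(z_{t-1}),\qquad
h(z)=\langle H,z\rangle/|z|\ \text{ for }z\neq0,\qquad h(0)=0 .
\]
Here $|z|$ is the sum of the entries of $z$. Behavioral strategies are denoted
by $\sigma$ and $\tau$. We put
$\gamma_n(\sigma,\tau)=\E_{\sigma,\tau}[\frac1n\sum_{t\le n}g_t]$ and write
$\V_n$ for the value of the $n$-stage game. The \emph{security levels} of the
two players are
\[
\underline w=\sup_\sigma\liminf_{n}\inf_\tau\gamma_n(\sigma,\tau),\qquad
\overline w=\inf_\tau\limsup_n\sup_\sigma\gamma_n(\sigma,\tau).
\]
The game has a \emph{uniform value} when $\underline w=\overline w$. We avoid
the words maxmin and minmax, which in \citet{MSZ} also require that the
opponent can defend the amount.

An \emph{evaluation} is a non-increasing sequence $\theta=(\theta_t)_{t\ge1}$
of nonnegative numbers with sum one. The value of the game with payoff
$\E\sum_t\theta_tg_t$ is denoted by $\V_\theta$. Summation by parts gives the
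standard identity
\begin{equation}\label{eq:mix}
\E_{\sigma,\tau}\sum_t\theta_tg_t=\sum_n\rho_n\gamma_n(\sigma,\tau),\qquad
\rho_n=n(\theta_n-\theta_{n+1}).
\end{equation}
The map $\theta\mapsto\rho$ is a bijection onto the probabilities on the
positive integers, with inverse $\theta_t=\sum_{n\ge t}\rho_n/n$. Since stage
payoffs are bounded, $\V_\theta$ is Lipschitz in $\theta$ for the $\ell^1$
norm.

\medskip
\noindent\textbf{Notation.} Let $L=\|H\|_\infty$. For $s\ge0$ we put
\[
\phi(s)=\val(A+sH),\qquad \Phi(s)=\int_0^\infty e^{-r}\phi(s+r)\,dr .
\]
Both functions are $L$-Lipschitz, and $\phi(s)/s\to\val(H)$ as $s\to\infty$.
Moreover $\Phi-\Phi'=\phi$, so $\Phi'$ is Lipschitz. A prime always denotes the
right derivative. Exchanging the players replaces $(A,H)$ by
$(-A^{\top},-H^{\top})$, hence $\phi$ by $-\phi$.

\medskip
For $z\ne0$ we have $|h(z_0+z)-h(z)|\le2L|z_0|/(|z_0|+|z|)$. So, as observed by
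\citet{AP}, the initial state hardly matters. On every play it changes the
$n$-stage average by $O(\ln n/n)$ and, by the Cauchy--Schwarz inequality, the
$\theta$-weighted payoff by $O(\sqrt{\theta_1})$. Our theorems therefore hold
for every fixed $z_0$ once they hold for $z_0=0$, which we assume from now on.

Write $a_t=A_{i_tj_t}$ and $b_t=H_{i_tj_t}$. For $n\ge1$ put
\[
p_n=\frac1n\sum_{t\le n}g_t,\qquad y_n=\frac1n\sum_{t\le n}b_t,\qquad
X_n=(p_n,y_n).
\]
These sequences are uniformly bounded. Since $g_{n+1}=a_{n+1}+y_n$,
\begin{equation}\label{eq:dyn}
X_{n+1}=X_n+\frac{(a_{n+1},b_{n+1})+MX_n}{n+1},\qquad M(p,y)=(y-p,-y).
\end{equation}

\subsection{The value under a given evaluation}\label{sec:eval}

The next lemma extends to all evaluations the affine formula of \citet{AP} for
the $n$-stage game.

\begin{lem}\label{lem:val}
Let $\theta$ be an evaluation and $\kappa_t=\sum_{k\ge t}\theta_{k+1}/k$. Then
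\[
\V_\theta=\sum_t\val(\theta_tA+\kappa_tH),\qquad
\sum_t\kappa_t=1-\theta_1,\qquad \kappa_t\le2\sqrt{\theta_1}.
\]
\end{lem}

\begin{proof}
Exchanging the order of summation gives
$\sum_t\theta_tg_t=\sum_t(\theta_ta_t+\kappa_tb_t)$, and also the second
formula. Each player guarantees the announced value by playing optimally in
$\theta_tA+\kappa_tH$ at stage $t$. The last bound follows from the
Cauchy--Schwarz inequality and $\sum_t\theta_t^2\le\theta_1$.
\end{proof}

\begin{lem}\label{lem:scale}
Let $\vartheta$ be a non-increasing probability density on $(0,\infty)$. Put
$\kappa(x)=\int_x^\infty\vartheta(r)\,dr/r$ and
$\theta^N_t=\int_{(t-1)/N}^{t/N}\vartheta$. Then $\theta_1^N\to0$ and
\[
\lim_{N\to\infty}\V_{\theta^N}
=\int_0^\infty\val\big(\vartheta(x)A+\kappa(x)H\big)\,dx .
\]
In particular $\lim\V_n=\Phi(0)$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:val}, $\V_{\theta^N}$ is the same integral with $\vartheta$
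and $\kappa$ replaced by
\[
\vartheta_N(x)=N\theta^N_{\lceil Nx\rceil},\qquad
\kappa_N(x)=\int_{\lceil Nx\rceil/N}^\infty
\frac{N}{\lfloor Nr\rfloor}\,\vartheta(r)\,dr .
\]
We have $\vartheta_N\to\vartheta$ almost everywhere, and $\kappa_N\to\kappa$
pointwise by dominated convergence. Also $\int\vartheta_N=1$ and
$\int\kappa_N=1-\theta_1^N\to1=\int\kappa$. By Scheff\'e's lemma both
convergences hold in $L^1$, which suffices because $\val$ is Lipschitz. For
$\vartheta=\mathbf 1_{(0,1]}$ the limit is $\int_0^1\phi(-\ln x)\,dx=\Phi(0)$.
\end{proof}

\section{A dual approach}\label{sec:dual}

\subsection{The heuristic inequality and barriers}

We begin with a heuristic, which the proofs do not use. In logarithmic time,
\eqref{eq:dyn} becomes $\dot p=a+y-p$, $\dot y=b-y$. Suppose that Player 1
wants to keep $(p,y)$ in a convex set $\{p+sy\ge\psi(s)\text{ for all }s\ge0\}$.
At the boundary point with normal $(1,s)$ we have $p+sy=\psi(s)$ and
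$y=\psi'(s)$. The derivative of $p+sy$ there is $a+sb+\psi'(s)-\psi(s)$, and
Player 1 can make $a+sb$ at least $\phi(s)$ on average. This suggests the
following definition.

\begin{dfn}
A \emph{barrier} is a concave Lipschitz function $\psi:\R_+\to\R$ such that
$\psi-\psi'\le\phi$ on $\R_+$. We associate with it the closed convex set
\[
K_\psi=\{(p,y)\in\R^2:\ p+sy\ge\psi(s)\text{ for all }s\ge0\}.
\]
\end{dfn}

\begin{lem}\label{lem:comp}
Let $(\psi_k)$ be concave functions on $\R_+$ with a common Lipschitz constant
and with $(\psi_k(0))$ bounded. Let $f$ be continuous and assume that
$\limsup_k(\psi_k-\psi_k')(s)\le f(s)$ for all $s$. Then a subsequence
converges locally uniformly to a concave Lipschitz function $\psi$ with
$\psi-\psi'\le f$.
\end{lem}

\begin{proof}
The Arzel\`a--Ascoli theorem provides the subsequence. By concavity, the
derivatives converge at every $s>0$ where $\psi$ is differentiable. The
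inequality holds at these points, and everywhere by right-continuity of
$\psi'$.
\end{proof}

\subsection{From barriers to strategies}

We equip $\R^2$ with the inner product $(p,y)\cdot(\tilde p,\tilde y)
=p\tilde p+4y\tilde y$ and its norm. From $py\le(p^2+4y^2)/4$ we get
\begin{equation}\label{eq:contr}
\xi\cdot M\xi\le-\tfrac34\|\xi\|^2\qquad\text{for all }\xi\in\R^2 .
\end{equation}

\begin{pro}\label{pro:bw}
Let $\psi$ be a barrier and let $D_n$ be the distance from $X_n$ to $K_\psi$.
Then $p_n\ge\psi(0)-D_n$. Moreover, there are a map $u:\R^2\to\Delta(I)$ and a
constant $C$ with the following property. Fix a history of length $m\ge1$, and
let Player 1 play $u(X_n)$ at stage $n+1$ for all $n\ge m$. Then, conditionally
on this history and against every strategy of Player 2,
\[
\E D_n^2\le\frac{\max(C,\,mD_m^2)}{n}\quad(n\ge m),\qquad
D_n\to0\ \text{ almost surely}.
\]
\end{pro}

\begin{proof}
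The first assertion holds because $p\ge\psi(0)$ on $K_\psi$. By concavity,
$K_\psi$ contains the points $T(s)=(\psi(s)-s\psi'(s),\psi'(s))$, $s\ge0$. It
is also stable under addition of $\R_+^2$.

Given $X\in\R^2$, let $\pi=(p^*,y^*)$ be its projection on $K_\psi$ and let
$\xi=\pi-X$. The linear form $\xi\cdot(p,y)=\lambda_1p+\lambda_2y$ attains its
minimum over $K_\psi$ at $\pi$, so $\lambda_1,\lambda_2\ge0$. Let $u(X)$ be
optimal in the matrix game $\lambda_1A+\lambda_2H$. We claim that
\begin{equation}\label{eq:sep}
\val(\lambda_1A+\lambda_2H)+\xi\cdot M\pi\ge0 .
\end{equation}
This is trivial if $\xi=0$.

If $\lambda_1>0$, put $s=\lambda_2/\lambda_1$. Comparing $\pi$ with $T(s)$
gives $p^*+sy^*\le\psi(s)$. Since $p^*+ry^*\ge\psi(r)$ for all $r\ge0$, we
obtain $p^*+sy^*=\psi(s)$ and $y^*\ge\psi'(s)$. Hence
\[
\xi\cdot M\pi=\lambda_1(y^*-p^*-sy^*)\ge\lambda_1(\psi'(s)-\psi(s))
\ge-\lambda_1\phi(s).
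\]

If $\lambda_1=0<\lambda_2$, comparing $\pi$ with $T(s)$ gives $y^*\le\psi'(s)$
for all $s$. As $s\to\infty$, the functions $\psi'(s)$ and $\psi(s)/s$ have the
same limit. Dividing $\psi-\psi'\le\phi$ by $s$ shows that this limit is at
most $\val(H)$. So $\xi\cdot M\pi=-\lambda_2y^*\ge-\lambda_2\val(H)$, and
\eqref{eq:sep} is proved.

Now take $X=X_n$ and put $Z=(a_{n+1},b_{n+1})+MX_n$. Choose $C$, depending only
on $A$ and $H$, such that $\|Z\|^2\le C/2$ on all plays. Let $\E_n$ denote
expectation given the first $n$ stages. Since $MX_n=M\pi-M\xi$, inequalities
\eqref{eq:sep} and \eqref{eq:contr} give $\E_n[\xi\cdot Z]\ge\frac34D_n^2$. By
\eqref{eq:dyn}, $D_{n+1}\le\|X_{n+1}-\pi\|=\|Z/(n+1)-\xi\|$. Therefore
\[
\E_nD_{n+1}^2\le\Big(1-\frac{3}{2(n+1)}\Big)D_n^2+\frac{C}{2(n+1)^2}.
\]
The bound on $\E D_n^2$ follows by induction, because
$(1-\frac3{2(n+1)})\frac1n=\frac1{n+1}-\frac1{2n(n+1)}$. Finally,
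$D_n^2+\frac C2\sum_{k>n}k^{-2}$ is a nonnegative supermartingale whose
expectation tends to $0$. Hence it tends to $0$ almost surely.
\end{proof}

\subsection{From strategies to barriers}

Conversely, every strategy produces a barrier after averaging over the horizon.
Given $m\ge1$, the \emph{logarithmic averages} of a sequence $(F_n)$ are
\[
\bar F_N=\frac1{\Lambda_N}\sum_{n=m}^N\frac{F_n}{n+1},\qquad
\Lambda_N=\sum_{n=m}^N\frac1{n+1}.
\]

\begin{pro}\label{pro:conv}
Fix strategies $\sigma,\tau^0$ and an integer $m\ge1$. For $n\ge m$ and
$s\ge0$, let $F_n(s)$ be the minimum of $\E_{\sigma,\tau}[p_n+sy_n]$ over the
strategies $\tau$ that agree with $\tau^0$ in the first $m$ stages. Then every
subsequence of $(\bar F_N)$ has a further subsequence that converges locally
uniformly to an $L$-Lipschitz barrier.
\end{pro}

\begin{proof}
Each $F_n$ is concave and $L$-Lipschitz, and $|F_n(0)|\le\|A\|_\infty+L$. By
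\eqref{eq:dyn},
\[
(n+1)(p_{n+1}+sy_{n+1})=n\Big(p_n+\big(s+\tfrac1n\big)y_n\Big)
+a_{n+1}+sb_{n+1}.
\]
Let Player 2 use during $n$ stages a strategy that attains $F_n(s+1/n)$. At
stage $n+1$, let him play a best reply in $A+sH$ to the mixed action prescribed
by $\sigma$. This gives
\begin{equation}\label{eq:rec}
(n+1)F_{n+1}(s)\le nF_n\big(s+\tfrac1n\big)+\phi(s)
\le nF_n(s)+F_n'(s)+\phi(s),
\end{equation}
where the second inequality uses concavity. Equivalently,
\[
\frac{F_n(s)-F_n'(s)-\phi(s)}{n+1}\le F_n(s)-F_{n+1}(s).
\]
Summing over $n$ yields
$\bar F_N-\bar F_N'\le\phi+(F_m-F_{N+1})/\Lambda_N$. The last term tends to $0$
at each $s$, and Lemma \ref{lem:comp} applies.
\end{proof}

\begin{rem}\label{rem:team}
Propositions \ref{pro:bw} and \ref{pro:conv} do not use the minmax theorem.
They remain true if Player 1 must choose his mixed actions in a fixed compact
subset of $\Delta(I)$, provided that $\val$ denotes the corresponding
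$\max\min$.
\end{rem}

\subsection{Duality}

\noindent\textbf{Notation.} For a probability $\mu$ on $\R_+$, put
$G_\mu(k)=\int(s-k)_+\,d\mu(s)$. Let $\cN_0$ be the set of those $\mu$ for
which
\begin{equation}\label{eq:nbue}
G_\mu(k)\le\mu((k,\infty))\qquad\text{for all }k\ge0 .
\end{equation}
Such a law has mean at most one, and $\cN$ consists of the elements of $\cN_0$
with mean exactly one.

\medskip
Condition \eqref{eq:nbue} reads $G_\mu'\le-G_\mu$, so it implies
$G_\mu(k)\le e^{-k}$. Hence $\cN_0$ is uniformly integrable. Condition
\eqref{eq:nbue} then passes to weak limits, first at continuity points and then
everywhere by right-continuity. Thus $\cN$ is weakly compact and
$\mu\mapsto\int\phi\,d\mu$ is continuous on it.

\begin{pro}\label{pro:dual}
Let $f:\R_+\to\R$ be Lipschitz. The following are equivalent.
\begin{itemize}
\item[(a)] $\int f\,d\mu\ge0$ for every $\mu\in\cN_0$.
\item[(b)] There is a concave, non-increasing, Lipschitz function $\chi$ on
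$\R_+$ with $\chi(0)=0$ and $\chi-\chi'\le f$.
\end{itemize}
\end{pro}

\begin{proof}
Assume (b). There is a finite positive measure $\nu$ on $\R_+$ such that
$\chi'(s)=-\nu([0,s])$ and $\chi(s)=-\int(s-k)_+\,d\nu(k)$. For $\mu\in\cN_0$,
\[
\int f\,d\mu\ge\int(\chi-\chi')\,d\mu
=\int\big(\mu([k,\infty))-G_\mu(k)\big)\,d\nu(k)\ge0 .
\]

Assume (a) and fix an integer $R\ge1$. In the space $C([0,R])$, let
$\mathcal C$ be the convex cone of the functions $\chi-\chi'$, where $\chi$ is
$C^1$, concave and non-increasing with $\chi(0)=0$. Let $\mathcal O$ be the
open convex set of the functions that are everywhere smaller than $f+1/R$.

Suppose that $\mathcal C$ and $\mathcal O$ are disjoint. By the Hahn--Banach
theorem, some nonzero signed measure $\mu$ on $[0,R]$ is nonnegative on
$\mathcal C$ and nonpositive on $\mathcal O$. The second property forces
$\mu\ge0$. We normalize $\mu$ to a probability and get $\int f\,d\mu\le-1/R$.
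Apply the first property with $\chi'(s)=-\min(1,(s-k)_+/\delta)$ and let
$\delta\to0$. This gives \eqref{eq:nbue}, so $\mu\in\cN_0$, contradicting (a).

Hence there is a function $\chi_R$ of the above kind with
$\chi_R-\chi_R'<f+1/R$ on $[0,R]$. Let $Q$ be a Lipschitz constant of $f$ with
$Q\ge f(0)+1$. Evaluating at $0$ gives $\chi_R'(0)>-Q$. Let $s_0$ be the first
point of $[0,R]$ where $\chi_R'=-Q$, or $s_0=R$ if there is none. Replace
$\chi_R$ on $[s_0,\infty)$ by its tangent at $s_0$. The new function is
$Q$-Lipschitz. It still satisfies the inequality on $[0,R]$, because on
$(s_0,R)$ the function $\chi_R-\chi_R'$ has slope $-Q$. Letting $R\to\infty$
and using Lemma \ref{lem:comp}, we obtain (b).
\end{proof}

\section{The security levels}\label{sec:sec}

\begin{thm}\label{thm:sec}
For all matrices $A$ and $H$,
\[
\underline w=\max_{\psi\text{ barrier}}\psi(0)=\min_{\mu\in\cN}\int\phi\,d\mu,
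\qquad \overline w=\max_{\mu\in\cN}\int\phi\,d\mu .
\]
Moreover, the following hold, together with their analogues for Player 2.
\begin{itemize}
\item[(i)] There are a strategy $\sigma^*$ and a constant $C$ such that, for
all $\tau$ and $n$, $\gamma_n(\sigma^*,\tau)\ge\underline w-C/\sqrt n$. Also
$\liminf p_n\ge\underline w$ almost surely under $(\sigma^*,\tau)$.
\item[(ii)] For every $\sigma$ there is a strategy $\tau$ such that
$\liminf\gamma_n(\sigma,\tau)\le\underline w$.
\end{itemize}
\end{thm}

\begin{proof}
Put $w=\min_{\cN}\int\phi\,d\mu$. We first show that $w$ is the largest value
of $\psi(0)$ among barriers.

Let $\psi$ be a barrier. Then $\chi(s)=\psi(s)-\psi(0)-s\psi'(0)$ satisfies
Proposition \ref{pro:dual}(b) with $f(s)=\phi(s)-\psi(0)-(s-1)\psi'(0)$.
Integrating $f$ against $\mu\in\cN$ gives $\psi(0)\le\int\phi\,d\mu$. Hence
$\psi(0)\le w$.

Conversely, let $S$ have a law in $\cN_0$ and put $\delta=1-\E S\ge0$. The law
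of $S+\delta$ belongs to $\cN$. Indeed, \eqref{eq:nbue} is inherited from $S$
when $k\ge\delta$, and it reads $1-k\le1$ when $k<\delta$. Therefore
$\E\phi(S)\ge\E\phi(S+\delta)-L\delta\ge w-L\delta$. In other words,
$f(s)=\phi(s)-w-L(s-1)$ satisfies Proposition \ref{pro:dual}(a). If $\chi$ is
given by (b), then $\psi(s)=w+Ls+\chi(s)$ is a barrier with $\psi(0)=w$.

Proposition \ref{pro:bw}, applied to this barrier with $m=1$, gives (i) with
$w$ in place of $\underline w$. In particular $\underline w\ge w$.

Now fix $\sigma$. For any $m$ and $\tau^0$, Proposition \ref{pro:conv} gives a
barrier $\psi$ with $\liminf_nF_n(0)\le\psi(0)\le w$. So any strategy of
Player 2 for the first $m$ stages can be extended to some stage $n>m$ in such a
way that $\gamma_n\le w+1/m$. Repeating this step indefinitely defines a
strategy $\tau$ with $\liminf\gamma_n(\sigma,\tau)\le w$. This proves
$\underline w\le w$ and (ii). The assertions for Player 2 follow by exchanging
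the players.
\end{proof}

\begin{cor}\label{cor:unif}
We have $\underline w=\lim\V_n$ if and only if $\Phi$ is concave, and
$\overline w=\lim\V_n$ if and only if $\Phi$ is convex. A uniform value exists
if and only if $\phi$ is affine on $\R_+$, and it then equals $\val(A+H)$.
\end{cor}

\begin{proof}
For a barrier $\psi$ we have
$\psi(0)=\int_0^\infty e^{-s}(\psi-\psi')\,ds\le\Phi(0)$. Equality means that
$\psi-\psi'=\phi$ almost everywhere. Then $\psi-\Phi$ is a Lipschitz multiple
of $e^s$, so $\psi=\Phi$. Conversely, $\Phi$ is a barrier whenever it is
concave. This proves the first assertion, and the second is symmetric. Since
$\underline w\le\Phi(0)\le\overline w$, a uniform value exists exactly when
$\Phi$ is affine. This is equivalent to $\phi$ being affine, in which case
$\Phi(0)=\phi(1)$.
\end{proof}

\begin{cor}\label{cor:path}
The game with payoff $\E_{\sigma,\tau}[\liminf p_n]$ has the value
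$\underline w$.
\end{cor}

\begin{proof}
Its lower value is $\underline w$, by Theorem \ref{thm:sec}(i), (ii) and
Fatou's lemma. By \citet{M}, every infinite zero-sum game with finite action
sets, simultaneous moves, perfect monitoring and a bounded Borel payoff has a
value.
\end{proof}

\section{Limit values and the limiting-average game}\label{sec:liminf}

We now place the lower limit outside the expectation and consider the payoff
$\gamma_\infty(\sigma,\tau)=\liminf_n\gamma_n(\sigma,\tau)$. The upper value of
this game is governed by the evaluations, which we study first.

\subsection{The set of limit values}

\noindent\textbf{Notation.} The map $s\mapsto(s-1)e^s$ is an increasing
bijection from $\R_+$ onto $[-1,\infty)$. We define $U:[-1,\infty)\to\R$ by
\[
U\big((s-1)e^s\big)=\Phi(s)-s\Phi'(s)=(1-s)\Phi(s)+s\phi(s).
\]
This function is continuous, and $U(x)=O(\ln x)$ at infinity. Let $\vex U$ be
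its largest convex minorant and $\cav U$ its smallest concave majorant. We put
$v^-=\vex U(0)$ and $v^+=\cav U(0)$.

\begin{lem}\label{lem:low}
There is a constant $C$ such that $\V_\theta\ge v^--C\sqrt{\theta_1}$ for every
evaluation $\theta$.
\end{lem}

\begin{proof}
A supporting line of $\vex U$ at $0$ gives $U(x)\ge v^--cx$ for all $x\ge-1$.
We have $c\ge0$ because $U$ grows sublinearly. The function
$\psi(s)=\Phi(s)-ce^s$ then satisfies
\begin{equation}\label{eq:star}
\psi-\psi'\le\phi,\qquad \psi(s)-s\psi'(s)\ge v^-\quad(s\ge0).
\end{equation}
If $c>0$, choose $R\ge0$ with $\psi'(R)\le-L$, and replace $\psi$ on
$[R,\infty)$ by its tangent at $R$. On this half-line $\psi-\psi'$ has slope at
most $-L$ and $\psi-s\psi'$ is constant, so \eqref{eq:star} persists. In all
cases we obtain a $C^1$ solution of \eqref{eq:star} such that $Q$ is both a
bound and a Lipschitz constant for $\psi'$, for some $Q$.

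By continuity in $\ell^1$, we may assume that $\theta_t>0$ exactly for
$t\le N$. For such $t$ put $s_t=\kappa_t/\theta_t$ and
$Y_t=t\theta_t\psi(s_t)$. Lemma \ref{lem:val} gives
$\V_\theta=\sum_{t\le N}\theta_t\phi(s_t)$. By \eqref{eq:star}, the function
$r\mapsto r\psi(\kappa_t/r)$ has derivative at least $v^-$ on $(0,\infty)$. For
$t<N$ we also have $\kappa_t/\theta_{t+1}=s_{t+1}+1/t$. Hence, with $\rho$ as
in \eqref{eq:mix},
\begin{align*}
Y_t&\ge v^-\rho_t+t\theta_{t+1}\psi(s_{t+1}+1/t)\\
&\ge v^-\rho_t+\theta_{t+1}\big(t\psi(s_{t+1})+\psi'(s_{t+1})-Q/t\big)\\
&\ge v^-\rho_t+Y_{t+1}-\theta_{t+1}\phi(s_{t+1})-Q\theta_{t+1}/t .
\end{align*}
Since $s_N=0$, we have $Y_N=\rho_N\psi(0)\ge v^-\rho_N$. Adding all these
inequalities gives
\[
\theta_1\psi(s_1)\ge v^--\V_\theta+\theta_1\phi(s_1)-Q\kappa_1 .
\]
As $\psi-\phi\le\psi'\le Q$, we conclude that
$\V_\theta\ge v^--Q(\theta_1+\kappa_1)\ge v^--3Q\sqrt{\theta_1}$.
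\end{proof}

\begin{thm}\label{thm:eval}
A real number is the limit of $\V_{\theta^k}$ for some sequence of evaluations
with $\theta_1^k\to0$ if and only if it belongs to $[v^-,v^+]$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:low} and its analogue for Player 2, every such limit lies in
$[v^-,v^+]$.

Fix $0<\alpha<1<\beta$ and consider the continuous non-increasing function
\[
\vartheta(x)=\begin{cases}
(xe^{\beta})^{-1/\beta},&0<x\le e^{-\beta},\\
1,&e^{-\beta}\le x\le e^{-\alpha},\\
(xe^{\alpha})^{-1/\alpha},&x\ge e^{-\alpha}.
\end{cases}
\]
On these three intervals, $\kappa(x)=\int_x^\infty\vartheta(r)\,dr/r$ equals
$\beta\vartheta(x)$, $-\ln x$ and $\alpha\vartheta(x)$ respectively. Put
$\omega_\alpha=e^{-\alpha}/(1-\alpha)$ and $\omega_\beta=e^{-\beta}/(\beta-1)$.
The integrals of $\vartheta$ over the first and third intervals are
$\beta\omega_\beta$ and $\alpha\omega_\alpha$, and its total integral is
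$\omega_\alpha+\omega_\beta$. After normalization, Lemma \ref{lem:scale} gives
the limit value
\[
\frac{\alpha\omega_\alpha\phi(\alpha)+\int_\alpha^\beta e^{-s}\phi(s)\,ds
+\beta\omega_\beta\phi(\beta)}{\omega_\alpha+\omega_\beta}
=\frac{\omega_\alpha U(-1/\omega_\alpha)+\omega_\beta U(1/\omega_\beta)}
{\omega_\alpha+\omega_\beta}.
\]
For the equality we used
$\int_\alpha^\beta e^{-s}\phi=e^{-\alpha}\Phi(\alpha)-e^{-\beta}\Phi(\beta)$.

The right-hand side is the height at $0$ of the chord of $U$ between
$-1/\omega_\alpha$ and $1/\omega_\beta$. These two points range over $(-1,0)$
and $(0,\infty)$. Since $U$ is continuous, the infimum and the supremum of
these heights are $v^-$ and $v^+$. Finally, for each $\delta>0$ the evaluations
with $\theta_1\le\delta$ form a convex set on which $\V_\theta$ is continuous.
Their values therefore form an interval containing $(v^-,v^+)$ and accumulating
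at both ends.
\end{proof}

\subsection{The lower and upper values}

\begin{thm}\label{thm:liminf}
For all matrices $A$ and $H$,
\[
\sup_\sigma\inf_\tau\gamma_\infty(\sigma,\tau)=\min_{\mu\in\cN}\int\phi\,d\mu,
\qquad
\inf_\tau\sup_\sigma\gamma_\infty(\sigma,\tau)=\vex U(0).
\]
\end{thm}

\begin{proof}
The first equality is Theorem \ref{thm:sec}(i) and (ii).

Fix $\tau$ and integers $m\le N$. Consider the finite game in which Player 1
chooses a pure strategy for $N$ stages, an opponent chooses
$n\in\{m,\dots,N\}$, and the payoff is $\gamma_n(\cdot,\tau)$. By
\eqref{eq:mix}, a mixed strategy of the opponent corresponds to an evaluation
with $\theta_1\le1/m$. By Lemma \ref{lem:low}, Player 1 has a reply to it that
yields at least $v^--C/\sqrt m$. The minmax theorem and Kuhn's theorem now give
a behavioral strategy $\sigma_N$ with
\[
\gamma_n(\sigma_N,\tau)\ge v^--C/\sqrt m\qquad\text{for all }m\le n\le N .
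\]
Behavioral strategies form a compact set in the product topology, and each
$\gamma_n$ is continuous on it. A limit point of $(\sigma_N)$ therefore
satisfies this inequality for all $n\ge m$. Since $m$ is arbitrary,
$\sup_\sigma\gamma_\infty(\sigma,\tau)\ge v^-$.

For the converse, Theorem \ref{thm:eval} and truncation give evaluations
$\theta^k$, supported in $\{1,\dots,N_k\}$, with $\theta_1^k\to0$ and
$\V_{\theta^k}\to v^-$. Passing to a subsequence, we may assume that $(N_k)$ is
strictly increasing and that $N_{k-1}(\theta_1^k)^{1/2}\to0$, where $N_0=0$. At
each stage $t\in(N_{k-1},N_k]$, let $\tau$ play optimally in
$\theta_t^kA+\kappa_t^kH$. By \eqref{eq:mix} and Lemma \ref{lem:val} with its
proof, every $\sigma$ satisfies
\[
\sum_n\rho^k_n\gamma_n(\sigma,\tau)\le\V_{\theta^k}
+2N_{k-1}\big(\theta_1^k\|A\|_\infty+\kappa_1^kL\big)=v^-+o(1).
\]
For each fixed $n$ we have $\rho_n^k\le n\theta_1^k\to0$. It follows that
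$\gamma_\infty(\sigma,\tau)\le v^-$.
\end{proof}

\subsection{A game without value}

\begin{pro}\label{pro:ex}
Let $0<d\le1$ and
\[
A=\begin{pmatrix}d-1&d+1\\0&0\end{pmatrix},\qquad
H=\begin{pmatrix}1&-1\\0&0\end{pmatrix}.
\]
Then
\[
\underline w=\begin{cases}0,&d\le\frac12,\\
d\,(1-2de^{1-2d}),&d>\frac12,\end{cases}
\qquad v^-=d\Big(1-\frac1{\cosh d}\Big).
\]
For every such $d$, the game with payoff $\gamma_\infty$ has no value.
\end{pro}

\begin{proof}
Here
$\phi(s)=(d-|s-1|)_+=(s-1+d)_+-2(s-1)_++(s-1-d)_+$.

Let $d\le\frac12$. The function $0$ is a barrier. The law
$\frac12(\delta_{1-d}+\delta_{1+d})$ belongs to $\cN$, and $\phi$ vanishes on
its support. So $\underline w=0$.

Let $d>\frac12$ and put $q=de^{1-2d}\le\frac12$. Define $\mu$ by letting
$\mu((k,\infty))$ be equal to $1$ on $[0,1-d)$, to $de^{1-d-k}$ on $[1-d,d)$,
to $q$ on $[d,1+d)$, and to $0$ afterwards. On the first three intervals,
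$G_\mu(k)$ equals $1-k$, $de^{1-d-k}$ and $q(1+d-k)$. Hence $\mu\in\cN$ and
\[
\int\phi\,d\mu=G_\mu(1-d)-2G_\mu(1)=d(1-2q).
\]
Next, define $\psi(s)=s+d-2de^{s-d}$ on $[1-d,d]$, and extend it by its
tangents at both ends. This function is concave. On $[1-d,d]$ we have
$\psi-\psi'=\phi$. To the left, $\psi-\psi'=(1-2q)(s-1+d)\le0$. To the right,
$\psi-\psi'=(2d-1)(1+d-s)$. The latter is the chord of $\phi$ over $[d,1+d]$,
where $\phi$ is concave, and it is negative beyond $1+d$. So $\psi$ is a
barrier. Since $\psi(0)=d(1-2q)$, the formula for $\underline w$ follows.

We turn to $U$. At $x=(s-1)e^s$ its slope is
$-e^{-s}\Phi''(s)=-\int_{(s,\infty)}e^{-r}\,d\phi'(r)$. So $U$ is piecewise
affine, with breaks at $x_1=-de^{1-d}$, $0$ and $x_2=de^{1+d}$. Put
$P=\Phi(0)=2e^{-1}(\cosh d-1)$. Then $U(x)=-Px$ on $[-1,x_1]$,
$U(0)=\phi(1)=d$, and $U=0$ on $[x_2,\infty)$. The line through $(x_1,-Px_1)$
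and $(x_2,0)$ has slope in $(-P,0)$, and its height at $0$ is
$d(1-1/\cosh d)<d$. It therefore lies below $U$, which gives $v^-$.

The inequality $\underline w<v^-$ is clear for $d\le\frac12$. For $d>\frac12$
it amounts to $\ln(2d)+1-2d+\ln\cosh d>0$. This function has second derivative
$\cosh^{-2}d-d^{-2}<0$. Its values at $\frac12$ and at $1$ are
$\ln\cosh\frac12$ and $\ln(1+e^{-2})$, which are positive.
\end{proof}

\begin{rem}
Each game with a fixed evaluation has optimal strategies that ignore the
history. The security level, however, may require adaptation. In the above
example take $\frac12<d\le2/e$, so that $\underline w>0$. Suppose that Player 1
plays the first row at stage $t$ with a predetermined probability $u_t$. Then
\eqref{eq:rec} holds with $u_{n+1}(d-|s-1|)$ in place of $\phi(s)$. The proof
of Proposition \ref{pro:conv} gives a limit $\psi$ with
$\psi-\psi'\le\bar u\,(d-|s-1|)$ for some $\bar u\in[0,1]$. Integrating against
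$e^{-s}ds$ yields $\psi(0)\le\bar u\,(d-2/e)\le0$. So no such strategy
guarantees a positive amount.
\end{rem}

\section{Uniform equilibria}\label{sec:folk}

Consider finitely many players $\ell$, with finite action sets $I^\ell$ and
perfect monitoring, and let $\mathbf I=\prod_\ell I^\ell$. The payoff of player
$\ell$ is defined as in Section \ref{sec:model} from arrays
$A^\ell,H^\ell\in\R^{\mathbf I}$. A vector $r$ is a \emph{uniform equilibrium
payoff} if for every $\varepsilon>0$ there is a profile $\sigma$ such that, for
all large $n$, all players $\ell$ and all strategies $\tilde\sigma^\ell$,
\[
\gamma_n^\ell(\tilde\sigma^\ell,\sigma^{-\ell})-\varepsilon\le r^\ell
\le\gamma_n^\ell(\sigma)+\varepsilon .
\]
Let $\phi^\ell(s)$ be the minmax of player $\ell$ in the one-shot game
$A^\ell+sH^\ell$, when his opponents use independent mixed actions.

\begin{thm}\label{thm:folk}
A vector $r$ is a uniform equilibrium payoff if and only if there is
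$x\in\Delta(\mathbf I)$ such that, for every player $\ell$, we have
$r^\ell=\langle A^\ell+H^\ell,x\rangle$ and
\begin{equation}\label{eq:ir}
\int\big(\langle A^\ell+sH^\ell,x\rangle-\phi^\ell(s)\big)\,d\mu(s)\ge0
\qquad\text{for all }\mu\in\cN_0 .
\end{equation}
\end{thm}

\begin{proof}
For each $\ell$ we use the zero-sum game with arrays $-A^\ell$ and $-H^\ell$ in
which the opponents of $\ell$, mixing independently, act as Player 1. By Remark
\ref{rem:team}, Propositions \ref{pro:bw} and \ref{pro:conv} apply to it with
$\phi=-\phi^\ell$. The symbols $X_n$, $D_n$ and $F_n$ refer to this game. Put
\[
X(x)=(p(x),y(x))=-\big(\langle A^\ell+H^\ell,x\rangle,\
\langle H^\ell,x\rangle\big).
\]
We claim that \eqref{eq:ir} is equivalent to
\begin{equation}\label{eq:ir2}
\text{there is a barrier }\psi\text{ with }\psi(0)=p(x)\text{ and }
X(x)\in K_\psi .
\end{equation}
Indeed, put $\chi(s)=\psi(s)-p(x)-sy(x)$. Then \eqref{eq:ir2} says that $\chi$
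is concave and Lipschitz, with $\chi(0)=0$, $\chi\le0$ and
$\chi-\chi'\le\langle A^\ell+sH^\ell,x\rangle-\phi^\ell(s)$. A concave function
with $\chi(0)=0$ is nonpositive exactly when it is non-increasing. So the claim
is Proposition \ref{pro:dual}.

Assume that \eqref{eq:ir2} holds for every player. The players follow a
deterministic sequence of action profiles whose empirical frequencies tend to
$x$. If the first departure from it is made by player $\ell$ alone, at stage
$m$, the others switch to the rule of Proposition \ref{pro:bw} for his barrier.
After other histories they play arbitrarily.

Along the prescribed sequence, $X_n\to X(x)\in K_\psi$, so the payoffs tend to
$r$. A departure at stage $m$ changes $X_m$ by $O(1/m)$. Hence there are
constants $\varepsilon_m\to0$ such that $D_m\le\varepsilon_m$ whenever nobody
has departed before stage $m$. Conditioning on the history up to the first
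departure, we get, for every strategy of player $\ell$,
\[
\E D_n^2\le\frac1n\max\Big(C,\max_{m\le n}m\varepsilon_m^2\Big)
\longrightarrow0 .
\]
Since $p_n\ge-r^\ell-D_n$, his payoff is at most $r^\ell+o(1)$, uniformly in
his strategy. So $r$ is a uniform equilibrium payoff.

Conversely, let $r$ be a uniform equilibrium payoff, and let $\sigma$
correspond to $\varepsilon>0$. Let $x_n$ be the law of the action profile at
stage $n$ under $\sigma$. For each $\ell$, define $F_n$ from the strategies
$\sigma^{-\ell}$ and $\tau^0=\sigma^\ell$, with $m=1$. Choose a subsequence
along which the logarithmic averages of $(x_{n+1})$ converge to some
$x_\varepsilon$ and, for every $\ell$, those of $(F_n)$ converge to an
$L$-Lipschitz barrier $\psi_\varepsilon$, where $L=\|H^\ell\|_\infty$.

Summing \eqref{eq:dyn} shows that the logarithmic averages of
$\E_\sigma[(a_{n+1},b_{n+1})+MX_n]$ tend to $0$. As $M$ is invertible, those of
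$\E_\sigma X_n$ tend to $X(x_\varepsilon)$ along our subsequence. For large $n$
we have
\[
F_n(0)\ge-r^\ell-\varepsilon,\qquad
\E_\sigma p_n\le-r^\ell+\varepsilon,\qquad
F_n(s)\le\E_\sigma[p_n+sy_n].
\]
Averaging gives $X(x_\varepsilon)\in K_{\psi_\varepsilon}$ and
\[
-r^\ell-\varepsilon\le\psi_\varepsilon(0)\le p(x_\varepsilon)
\le-r^\ell+\varepsilon .
\]
Let $\varepsilon\to0$ along a sequence such that $x_\varepsilon$ converges to
some $x$, and apply Lemma \ref{lem:comp}. We obtain \eqref{eq:ir2} and
$p(x)=-r^\ell$ for every $\ell$.
\end{proof}

When all $H^\ell$ vanish, this is the classical folk theorem. In general, the
inequalities \eqref{eq:ir} with $\mu\in\cN$ say that $r^\ell$ is at least
$\max_{\cN}\int\phi^\ell d\mu$. For two players this is the uniform punishment
level, by Theorem \ref{thm:sec}. The laws of mean less than one give further
constraints. For instance, every $\delta_s$ with $0\le s\le1$ belongs to
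$\cN_0$, so $x$ must be individually rational in each of the games
$(A^\ell+sH^\ell)_\ell$, $0\le s\le1$.

\begin{exa}
Each of two players may litter. Doing so earns him $1$ at once and costs the
other player $b\ge0$ at once. In addition, each player bears $c>1$ times the
past average number of litterers. Then $\phi^\ell(s)=(1-cs)_+-b-cs$. The
uniform punishment level is at most $1-b-c<0$, so the payoff $(0,0)$ of a clean
environment lies strictly above it. This payoff is generated only by the
distribution $x$ under which nobody litters. Since $\phi^\ell$ is decreasing
and $\delta_0\in\cN_0$, condition \eqref{eq:ir} reduces to $\phi^\ell(0)\le0$.
Thus $(0,0)$ is a uniform equilibrium payoff if and only if $b\ge1$, however
large the lasting damage $c$ may be.
\end{exa}

\section{Conclusion and perspectives}\label{sec:concl}

In a zero-sum game with separable payoffs, the function $s\mapsto\val(A+sH)$
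determines all the terms of the chain
\[
\min_{\mu\in\cN}\int\phi\,d\mu\ \le\ \vex U(0)\ \le\ \lim\V_n\ \le\
\cav U(0)\ \le\ \max_{\mu\in\cN}\int\phi\,d\mu .
\]
The outer terms are the security levels, and the second and fourth are the
extreme limit values. The limiting-average game has a value exactly when the
first two terms agree.

Our proofs rely on the linearity of \eqref{eq:dyn}. They do not cover a
nonlinear dependence on the frequencies, or payoffs in which past and present
actions interact. It would be interesting to know what replaces the NBUE laws
in those cases. Also, the punishments used in Theorem \ref{thm:folk} need not
be credible, and we leave open the description of the uniform subgame-perfect
equilibrium payoffs.

\begin{thebibliography}{99}

\bibitem[Abdou and Pnevmatikos(2019)]{AP}
J.~M. Abdou and N.~Pnevmatikos. Asymptotic value in frequency-dependent games
with separable payoffs: a differential approach. \emph{Dynamic Games and
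Applications}, 9:295--313, 2019. arXiv:1901.06522.

\bibitem[Abdou and Pnevmatikos(2026)]{APc}
J.~M. Abdou and N.~Pnevmatikos. Correction to: Asymptotic value in
frequency-dependent games with separable payoffs: a differential approach.
arXiv:2612.44963, 2026.

\bibitem[As Soulaimani et~al.(2009)]{AQS}
S.~As~Soulaimani, M.~Quincampoix and S.~Sorin. Repeated games and qualitative
differential games: approachability and comparison of strategies. \emph{SIAM
Journal on Control and Optimization}, 48:2461--2479, 2009.

\bibitem[Barlow and Proschan(1975)]{BP}
R.~E. Barlow and F.~Proschan. \emph{Statistical Theory of Reliability and Life
Testing}. Holt, Rinehart and Winston, 1975.

\bibitem[Blackwell(1956)]{B}
D.~Blackwell. An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem[Brenner and Witt(2003)]{BW}
T.~Brenner and U.~Witt. Melioration learning in games with constant and
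frequency-dependent pay-offs. \emph{Journal of Economic Behavior and
Organization}, 50:429--448, 2003.

\bibitem[Cardaliaguet et~al.(2012)]{CLS}
P.~Cardaliaguet, R.~Laraki and S.~Sorin. A continuous time approach for the
asymptotic value in two-person zero-sum repeated games. \emph{SIAM Journal on
Control and Optimization}, 50:1573--1596, 2012.

\bibitem[Contou-Carr\`ere(2011)]{CC}
P.~Contou-Carr\`ere. PhD thesis, 2011. Cited after Abdou and Pnevmatikos
(2019).

\bibitem[Joosten et~al.(2003)]{JBW}
R.~Joosten, T.~Brenner and U.~Witt. Games with frequency-dependent stage
payoffs. \emph{International Journal of Game Theory}, 31:609--620, 2003.

\bibitem[Martin(1998)]{M}
D.~A. Martin. The determinacy of Blackwell games. \emph{Journal of Symbolic
Logic}, 63:1565--1581, 1998.

\bibitem[Mertens and Neyman(1981)]{MN}
J.-F. Mertens and A.~Neyman. Stochastic games. \emph{International Journal of
Game Theory}, 10:53--66, 1981.

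\bibitem[Mertens et~al.(2015)]{MSZ}
J.-F. Mertens, S.~Sorin and S.~Zamir. \emph{Repeated Games}. Cambridge
University Press, 2015.

\bibitem[Pnevmatikos(2026)]{P}
N.~Pnevmatikos. Limit values and uniform optimality in frequency-dependent
games with separable payoffs. Working paper, 2026. Cited after Abdou and
Pnevmatikos (2026).

\bibitem[Ziliotto(2016)]{Z}
B.~Ziliotto. General limit value in zero-sum stochastic games.
\emph{International Journal of Game Theory}, 45:353--374, 2016.
arXiv:1410.5231.

\end{thebibliography}

\end{document}
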